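# Two Extra Columns Close the Minimax Gap of Multiple Kernel Alignment, with a Global Guarantee for Incomplete Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multiple kernel alignment (MKA) clustering minimizes over kernel weights, which enter squared, and then maximizes over a relaxed partition matrix with $k$ orthonormal columns. The resulting value need not be secured by any single partition matrix against all weights. We determine the worst-case size of this gap. For any number of positive semidefinite kernels on $n\ge k+2$ samples, one matrix with $k+2$ columns secures the min-max value, whereas $k+1$ columns can fail. With exactly $k\ge3$ columns, the worst ratio is $k/(k-2)$. The proof is a Gaussian rounding, based on a non-asymptotic bound for the expected projection onto a Gaussian subspace. We then approximate the global optimum of Liu's max-min-max problem for incomplete kernels, whose orthogonal imputation requires each view to observe at least half of the samples. One semidefinite program and a rounding achieve, in expectation, the factor $\min\{2k+2,\,128(1+\ln^+(1/(\mu k)))\}$, where $\mu$ is the smallest nonzero missing ratio of a view. Over all instances, approximation within any constant below $e/(e-1)$ is NP-hard.

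**Index Terms**—multiple kernel clustering, incomplete kernels, kernel alignment, minimax theorem, randomized rounding

## 1 Introduction

Kernel alignment [1] underlies a widely used family of clustering methods. SimpleMKKM [2] minimizes over the kernel weights the best alignment attainable by a relaxed partition matrix $\mathbf H$. Liu [3] extends it to incomplete kernels through an outer maximization over the missing entries. That work solves the tri-level problem by alternation, notes that it has no convergence guarantee, and lists a better tri-level solver as future work.

Behind both issues lies the order of optimization. In the criterion, $\mathbf H$ may change whenever the weights change. The user, however, receives one $\mathbf H$, and this same matrix guides the imputation. It may align poorly, or not at all, under other weights. We therefore ask whether a single representation can deliver the value that the criterion reports.

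The closest earlier answer comes from multi-criteria dimensionality reduction. For $m$ kernels, the rank bound of [4] shows that about $\sqrt{2m}$ additional columns suffice. We remove the dependence on $m$. Throughout, the kernels are positive semidefinite (PSD), the weights lie on the simplex and enter squared, and $\mathbf H$ is the orthonormal relaxation used in [2], [3]. Our contributions are as follows.

- **A sharp minimax theorem.** For $k\le n-2$, two additional columns always suffice, and one may not. With no additional column, the worst ratio is exactly $k/(k-2)$ for $k\ge3$ and is unbounded for $k\le2$.
- **A sharp local version.** With four additional columns, every second-order stationary point of positive value secures the min-max value. With three, even a strict local maximum can fail.
- **A global guarantee for incomplete kernels.** The tri-level problem of [3] has a polynomial-time approximation. Its factor is constant if $k$ is bounded, or if every incomplete view misses at least a $1/k$ fraction of the samples. The general problem has no approximation scheme unless P = NP.

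Section 2 reviews the formulations and earlier work. Section 3 presents the algorithms and theorems. Section 4 proves the guarantees, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Related Work

### 2.1 SimpleMKKM

Let $\mathbf K_1,\dots,\mathbf K_m$ be nonzero PSD matrices of order $n$. Let $\Delta$ be the probability simplex in $\mathbb R^m$, and put $\mathbf K_\gamma=\sum_p\gamma_p^2\mathbf K_p$. Write $\mathrm{St}_r=\{\mathbf H\in\mathbb R^{n\times r}:\mathbf H^\top\mathbf H=\mathbf I\}$. SimpleMKKM [2] computes

$$V_k=\min_{\gamma\in\Delta}\ \max_{\mathbf H\in\mathrm{St}_k}\ \langle\mathbf K_\gamma,\mathbf H\mathbf H^\top\rangle \tag{1}$$

and returns $k$ leading eigenvectors of $\mathbf K_\gamma$.

### 2.2 Incomplete MKA

Suppose that view $p$ observes the samples $o_p$ and misses the samples $u_p$, with observed kernel $\mathbf K_p^{(oo)}\neq0$. The imputation in [3] is

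$$\mathbf K_p(\mathbf W_p)=\begin{pmatrix}\mathbf K_p^{(oo)}&\mathbf K_p^{(oo)}\mathbf W_p\\ \mathbf W_p^\top\mathbf K_p^{(oo)}&\mathbf W_p^\top\mathbf K_p^{(oo)}\mathbf W_p\end{pmatrix},\qquad \mathbf W_p^\top\mathbf W_p=\mathbf I_{|u_p|}. \tag{2}$$

It requires $|u_p|\le|o_p|$, which we assume whenever Eq. (2) is used. Let $V_k(\mathbf W)$ be the value (1) of the imputed kernels. The tri-level problem is

$$U_k=\max_{\mathbf W_1,\dots,\mathbf W_m}V_k(\mathbf W). \tag{3}$$

The imputation step in [3] is a quadratic problem on a Stiefel manifold. It is closely related to the unbalanced Procrustes problem, recently shown to be NP-hard [5]. Our algorithm does not need to solve that step.

### 2.3 Rank Reduction and Gaussian Projections

For concave criteria of $m$ explained variances, Tantipongpipat *et al.* [4] show that the semidefinite relaxation has a solution of rank at most $k+\lfloor\sqrt{2m+1/4}-3/2\rfloor$; see also [6]. Relaxations of this type are known to be exact under an eigengap [7], [8]. Our rank $k+2$ needs no eigengap and is smaller than the bound of [4] for every $m\ge10$.

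Gaussian rounding is a standard tool. So, Ye and Zhang [9] use it for rank reduction with distortion depending on $m$. Yuan and Parrilo [10] use it for geometric means of quadratic forms in one vector. Deducing approximate optimality from second-order conditions is an idea used in [11] for other semidefinite programs.

Dereziński *et al.* [12] and Dereziński and Rebrova [13] approximate the expected projection onto a random subspace by $\boldsymbol\Sigma(\boldsymbol\Sigma+\lambda\mathbf I)^{-1}$, up to error terms. That surrogate motivates our choice of covariance. We prove that, for Gaussian vectors, one additional sample makes it an exact lower bound.

## 3 Max-Min Multiple Kernel Alignment

### 3.1 The Proposed Formulation

For $\mathbf a\in\mathbb R^m$ with nonnegative entries, the Cauchy–Schwarz inequality gives

$$\Lambda(\mathbf a):=\min_{\gamma\in\Delta}\sum_p\gamma_p^2a_p=\Big(\sum_p1/a_p\Big)^{-1},$$

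with the convention $1/0=\infty$. The function $\Lambda$ is concave, nondecreasing and positively homogeneous. For $\mathbf X\succeq0$, define

$$\Psi(\mathbf X)=\min_{\gamma\in\Delta}\langle\mathbf K_\gamma,\mathbf X\rangle=\Lambda\big((\langle\mathbf K_p,\mathbf X\rangle)_p\big),\qquad A_r=\max_{\mathbf H\in\mathrm{St}_r}\Psi(\mathbf H\mathbf H^\top).$$

Thus $A_r$ is the best alignment that one matrix with $r$ columns secures against all weights.

Let $\mathcal F_t=\{\mathbf X:0\preceq\mathbf X\preceq\mathbf I,\ \mathrm{Tr}\,\mathbf X\le t\}$. By Ky Fan's principle [14], the inner maximum in Eq. (1) equals $\max_{\mathbf X\in\mathcal F_k}\langle\mathbf K_\gamma,\mathbf X\rangle$. This objective is convex in $\gamma$ and linear in $\mathbf X$, on compact convex sets. The minimax theorem [15] therefore yields

$$V_k=\max_{\mathbf X\in\mathcal F_k}\Psi(\mathbf X). \tag{4}$$

Leading eigenvectors need not come close to this value. For example, take $m=n>k$ and $\mathbf K_p=\mathbf e_p\mathbf e_p^\top$, so that $V_k=k/m^2$. If $\gamma$ has distinct entries, however close it is to optimal, the leading eigenvectors are $k$ coordinate vectors. They give $\Psi=0$.

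**Theorem 1.** *For any nonzero PSD kernels $\mathbf K_1,\dots,\mathbf K_m$,*

$$A_k\le V_k\le A_{k+2}\quad(1\le k\le n-2),\qquad V_k\le\frac{k}{k-2}A_k\quad(3\le k\le n). \tag{5}$$

*For every $k\ge1$, some instance has $A_{k+1}<V_k$. The supremum of $V_k/A_k$ over all instances is $k/(k-2)$ for $k\ge3$ and is infinite for $k=1,2$.*

Eq. (5) holds for every PSD completion, so it survives a supremum over any family of such imputations, linear or not. For $k\ge3$, the max-min-max problem is thus within $k/(k-2)$ of a single joint maximization of $\Psi$ over the imputation and $\mathbf H$.

### 3.2 The Proposed Optimization

#### 3.2.1 Solving H with given kernels

We solve the concave problem (4) and round its solution by Algorithm 1.

**Algorithm 1** Gaussian rounding

1. **Input:** an integer $3\le r\le n$ and $\mathbf X\in\mathcal F_{r-2}$.
2. Let $\boldsymbol\Pi$ project onto $\ker(\mathbf I-\mathbf X)$. Put $\mathbf X_0=\mathbf X-\boldsymbol\Pi$ and $\boldsymbol\Sigma=\mathbf X_0(\mathbf I-\mathbf X_0)^{-1}$.
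3. Draw $r-\mathrm{rank}\,\boldsymbol\Pi$ independent vectors from $N(0,\boldsymbol\Sigma)$.
4. **Output:** $\mathbf H\in\mathrm{St}_r$ whose range contains these vectors and the range of $\boldsymbol\Pi$.

**Theorem 2.** *For $3\le r\le n$ and $\mathbf X\in\mathcal F_{r-2}$, the output of Algorithm 1 satisfies*

$$\mathbb E\,\frac1{\langle\mathbf K,\mathbf H\mathbf H^\top\rangle}\le\frac1{\langle\mathbf K,\mathbf X\rangle}\qquad\text{for every }\mathbf K\succeq0. \tag{6}$$

*Consequently, $\mathbb E\,\Psi(\mathbf H\mathbf H^\top)\ge\Psi(\mathbf X)$.*

One may also maximize $\Psi(\mathbf H\mathbf H^\top)$ by a local method. Call $\mathbf H$ *second-order stationary* if, along every smooth curve in $\mathrm{St}_r$ through $\mathbf H$, the first derivative of this function is zero and the second is nonpositive.

**Theorem 3.** *Let $5\le r\le n$, and let $\mathbf H\in\mathrm{St}_r$ be second-order stationary with $\Psi(\mathbf H\mathbf H^\top)>0$. Then*

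$$\Psi(\mathbf H\mathbf H^\top)\ge V_{r-4}\ge(1-4/r)V_r .$$

*For every $k\ge1$, there is an instance in which $\Psi$ has a strict local maximum over the projections of rank $k+3$ with value in $(0,V_k)$.*

#### 3.2.2 Solving the tri-level problem

Let $\lambda_{p,1}\ge\dots\ge\lambda_{p,|u_p|}$ be the leading eigenvalues of $\mathbf K_p^{(oo)}$. Set $\lambda_{p,|u_p|+1}=0$ and $c_{pj}=\lambda_{p,j}-\lambda_{p,j+1}\ge0$. Define

$$f_p(\mathbf X)=\langle\mathbf K_p^{(oo)},\mathbf X_{o_po_p}\rangle,\qquad \varphi_p(\mathbf X)=\sum_{j=1}^{|u_p|}c_{pj}\min\{j,\mathrm{Tr}\,\mathbf X_{u_pu_p}\}.$$

We eliminate the imputation variables through the concave problem

$$R=\max_{\mathbf X\in\mathcal F_k}\Lambda\big((f_p(\mathbf X)+\varphi_p(\mathbf X))_p\big). \tag{7}$$

Let $\mu$ be the smallest nonzero value of $|u_p|/n$, with $\mu=1$ if nothing is missing. Put

$$\tau_0=\min\{1,\mu k\},\qquad L=1+\ln(1/\tau_0),\qquad\alpha=\min\{2k+2,\,128L\}.$$

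**Algorithm 2** Global approximation for incomplete MKA

1. **Input:** the observed kernels, the sets $u_p$, and $k$.
2. Compute a maximizer $\mathbf X$ of Eq. (7).
3. If $\alpha=2k+2$, put $d_i=\sqrt{X_{ii}}$ and $\mathbf Y=(\mathbf X+\mathbf d\mathbf d^\top)/(k+1)$.
4. Otherwise, draw independent exponential variables $T_i$ with rates $x_i=\max\{X_{ii},k/n\}$, and put
$$\mathbf D=\mathrm{diag}\Big(\frac1{(1+T_i)(1+\tau_0T_i)}\Big),\qquad\mathbf Y=\frac{\mathbf X+\mathbf D}{2+\mathrm{Tr}\,\mathbf D/k}.$$
5. For each incomplete view, let $\mathbf E_p$ hold $|u_p|$ leading orthonormal eigenvectors of $\mathbf K_p^{(oo)}$. Let $\mathbf Q_p$ hold an orthonormal eigenbasis of $\mathbf Y_{u_pu_p}$. Order both by decreasing eigenvalue.
6. Set $\mathbf W_p=\pm\mathbf E_p\mathbf Q_p^\top$, with the sign chosen so that $\mathrm{Tr}(\mathbf W_p^\top\mathbf K_p^{(oo)}\mathbf Y_{o_pu_p})\ge0$.
7. **Output:** $\mathbf W=(\mathbf W_p)_p$ and $\mathbf Y$.

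Write $\Psi_{\mathbf W}$ for $\Psi$ evaluated with the imputed kernels.

**Theorem 4.** *Suppose $1\le k\le n$ and $|u_p|\le|o_p|$ for all $p$. Algorithm 2 returns feasible $\mathbf W$ and $\mathbf Y\in\mathcal F_k$ with*

$$\mathbb E\,V_k(\mathbf W)\ge\mathbb E\,\Psi_{\mathbf W}(\mathbf Y)\ge U_k/\alpha .$$

*If $k\le n-2$, Algorithm 1 applied to $\mathbf Y$ gives $\mathbf H\in\mathrm{St}_{k+2}$ with $\mathbb E\,\Psi_{\mathbf W}(\mathbf H\mathbf H^\top)\ge U_k/\alpha$. If $k\ge3$, applying it to $(1-2/k)\mathbf Y$ gives $\mathbf H\in\mathrm{St}_k$ with $\mathbb E\,\Psi_{\mathbf W}(\mathbf H\mathbf H^\top)\ge(1-2/k)U_k/\alpha$.*

**Theorem 5.** *When $m$ and $k$ are part of the input, it is NP-hard to approximate $U_k$ within any constant factor below $e/(e-1)$, even if every observed kernel has rank one.*

### 3.3 Discussion and Extension

*Computational complexity:* Eqs. (4) and (7) can be written as semidefinite programs of polynomial size, and can be solved to relative accuracy $\varepsilon$ in polynomial time. Using such a solution multiplies the guarantees by $1-\varepsilon$. The remaining steps use $\mathcal O(mn^3)$ operations with the usual cost of an eigendecomposition.

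*Convergence:* The minimax gap is the only obstacle to monotonicity of the alternation in [3]. Let $\mathbf X$ solve Eq. (4) for $\mathbf W$, and let the next imputation $\mathbf W'$ not decrease any $\langle\mathbf K_p,\mathbf X\rangle$. Then

$$V_k(\mathbf W')\ge\Psi_{\mathbf W'}(\mathbf X)\ge\Psi_{\mathbf W}(\mathbf X)=V_k(\mathbf W).$$

The values are bounded, so they converge. If the optimal $\mathbf K_\gamma$ has a gap after its $k$-th eigenvalue, then $\mathbf X$ is its leading eigenprojection, and the argument applies to the update in [3]. Guiding the imputation by $\mathbf X$ in place of $\mathbf H\mathbf H^\top$ removes that condition. Started from Algorithm 2, this iteration preserves the bound on $V_k(\mathbf W)$ in Theorem 4.

*Other criteria:* Let $a=\langle\mathbf K,\mathbf X\rangle>0$ and $\hat a=\langle\mathbf K,\mathbf H\mathbf H^\top\rangle$. Eq. (6) and Jensen's inequality give

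$$\mathbb E\,\hat a^t\le a^t\ \ (-1\le t<0),\qquad \mathbb E\ln\hat a\ge\ln a,\qquad \mathbb E\,\hat a^t\ge a^t\ \ (t>0).$$

Two additional columns therefore also suffice for every power mean of order at least $-1$. This includes the Nash social welfare criterion for fair PCA in [4].

*Differences with [3]:* Algorithm 2 addresses the same objective and the same imputations. Its guarantee is relative to the global optimum and does not depend on an initialization.

## 4 The Theoretical Analysis

We use the following fact twice. If nonnegative random variables $\xi_j$, with arbitrary dependence, satisfy $\mathbb E(1/\xi_j)\le1/c_j$, then

$$\mathbb E\,\frac1{\sum_j\xi_j}\le\frac1{\sum_jc_j}. \tag{8}$$

To see this, discard the indices with $c_j=0$ and take expectations in $(\sum_jc_j)^2/\sum_j\xi_j\le\sum_jc_j^2/\xi_j$.

### 4.1 The Expected Gaussian Projection

**Lemma 1.** *Let $\boldsymbol\Sigma\succeq0$, and let $\mathbf P$ project onto the span of $s\ge2$ independent $N(0,\boldsymbol\Sigma)$ vectors. If $\mathrm{Tr}[\boldsymbol\Sigma(\mathbf I+\boldsymbol\Sigma)^{-1}]\le s-1$, then*

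$$\mathbb E\,\mathbf P\succeq\boldsymbol\Sigma(\mathbf I+\boldsymbol\Sigma)^{-1}.$$

*Proof.* Restrict to the range of $\boldsymbol\Sigma$ and diagonalize, so that $\boldsymbol\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_n)\succ0$. If $n\le s$, then $\mathbf P=\mathbf I$ almost surely, so assume $n>s$. By symmetry under coordinate sign changes, $\mathbb E\mathbf P$ is diagonal. Put $\pi_i=\mathbb EP_{ii}$.

*Step 1: comparing two coordinates.* We show that, for any dimension and any number of samples,

$$\sigma_1\ge\sigma_2\quad\Longrightarrow\quad\sigma_2\,\pi_1(1-\pi_2)\le\sigma_1\,\pi_2(1-\pi_1). \tag{9}$$

Let $\mathbf C$ be the matrix whose columns are the samples. Its rows are $\sqrt{\sigma_i}\,\mathbf g_i^\top$, with independent standard Gaussian vectors $\mathbf g_i$. By bounded convergence as $\eta\downarrow0$, it suffices to prove Eq. (9) with $\mathbf P$ replaced by $\mathbf P^\eta=\mathbf C(\mathbf C^\top\mathbf C+\eta\mathbf I)^{-1}\mathbf C^\top$.

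Put

$$\mathbf M=\eta\mathbf I+\sum_{i\ge3}\sigma_i\mathbf g_i\mathbf g_i^\top,\qquad\mathbf Z=(\mathbf g_i^\top\mathbf M^{-1}\mathbf g_j)_{i,j\le2},\qquad\mathbf S=\mathrm{diag}(\sqrt{\sigma_1},\sqrt{\sigma_2}).$$

By the Woodbury identity, the leading $2\times2$ block of $\mathbf I-\mathbf P^\eta$ is $(\mathbf I+\mathbf S\mathbf Z\mathbf S)^{-1}$. The law of $\mathbf Z$ is invariant under conjugation by rotations. Given its eigenvalues $z_1,z_2\ge0$, we may therefore write

$$Z_{11}=z_1\cos^2\theta+z_2\sin^2\theta,\qquad Z_{22}=z_2\cos^2\theta+z_1\sin^2\theta,$$

with $\theta$ uniform. Set $a_j=\sqrt{1+\sigma_1z_j}$ and $b_j=\sqrt{1+\sigma_2z_j}$. Inverting the $2\times2$ matrix gives

$$1-P^\eta_{11}=\frac{b_2^2\cos^2\theta+b_1^2\sin^2\theta}{a_1^2b_2^2\cos^2\theta+a_2^2b_1^2\sin^2\theta}.$$

For $x,y>0$ we have the elementary integral

$$\mathbb E_\theta\frac{\cos^2\theta}{x^2\cos^2\theta+y^2\sin^2\theta}=\frac1{x(x+y)},$$

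and its analogue with $\sin^2\theta$ in the numerator. Hence

$$\mathbb E_\theta(1-P^\eta_{11})=\frac{a_1b_1+a_2b_2}{a_1a_2(a_1b_2+a_2b_1)}=\frac1{1+\sigma_1\zeta},\qquad\zeta=\frac{a_2b_2z_1+a_1b_1z_2}{a_1b_1+a_2b_2}.$$

The number $\zeta$ is unchanged when $\sigma_1$ and $\sigma_2$ are exchanged. Thus $\mathbb E_\theta(1-P^\eta_{22})=1/(1+\sigma_2\zeta)$ with the same $\zeta$. Equivalently,

$$\mathbb E_\theta P^\eta_{22}=\phi(\mathbb E_\theta P^\eta_{11}),\qquad\phi(x)=\frac{\kappa x}{1-(1-\kappa)x},\qquad\kappa=\frac{\sigma_2}{\sigma_1}\le1 .$$

The function $\phi$ is convex on $[0,1]$. Averaging over $z_1,z_2$ gives $\pi_2\ge\phi(\pi_1)$, which rearranges to Eq. (9).

*Step 2: adding a dominant coordinate.* Adjoin a coordinate $0$ of variance $t$, and use $s+1$ samples. The new sample matrix has top row $\sqrt t\,\mathbf g_0^\top$. Its remaining rows form a matrix $\mathbf C'$, which has full column rank almost surely because $n\ge s+1$. Let $\tilde{\mathbf P}$ be the projection onto the new span, and let $\tilde\pi_i=\mathbb E\tilde P_{ii}$. With $\mathbf M'=\mathbf C'^\top\mathbf C'$,

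$$t(1-\tilde P_{00})=\frac t{1+t\,\mathbf g_0^\top\mathbf M'^{-1}\mathbf g_0}\ \uparrow\ \frac1{\mathbf g_0^\top\mathbf M'^{-1}\mathbf g_0}\qquad(t\to\infty).$$

By rotation invariance, the limit has the law of the product of the independent variables $\|\mathbf g_0\|^{-2}$ and $1/(\mathbf M'^{-1})_{11}$. The first has mean $1/(s-1)$. The second is the squared distance from one column of $\mathbf C'$ to the span of the other $s$ columns, so its mean is $\sum_i\sigma_i(1-\pi_i)$. Monotone convergence gives

$$t(1-\tilde\pi_0)\to\delta:=\frac1{s-1}\sum_{i=1}^n\sigma_i(1-\pi_i),\qquad\tilde\pi_0\to1 .$$

Here $\delta>0$, since $\sum_i\pi_i=s<n$.

The new span is generated by $\{(0,\mathbf C'\mathbf c):\mathbf c\perp\mathbf g_0\}$ and one further vector whose direction tends to $\mathbf e_0$. The first subspace has the law of the span of $s$ samples from $N(0,\boldsymbol\Sigma)$. Hence $\tilde\pi_i\to\pi_i$ for $i\ge1$. Applying Eq. (9) to the coordinates $0$ and $i$ and passing to the limit gives $\sigma_i(1-\pi_i)\le\delta\pi_i$. That is,

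$$\pi_i\ge\frac{\sigma_i}{\sigma_i+\delta}. \tag{10}$$

*Step 3: bounding $\delta$.* By Eq. (10),

$$(s-1)\delta=\sum_i\sigma_i(1-\pi_i)\le\delta\sum_i\frac{\sigma_i}{\sigma_i+\delta}.$$

Thus $\sum_i\sigma_i/(\sigma_i+\delta)\ge s-1\ge\sum_i\sigma_i/(\sigma_i+1)$, which forces $\delta\le1$. Eq. (10) now proves the lemma. ∎

*Remark.* Rescaling Lemma 1 gives $\mathbb E\,\mathrm{Tr}[\boldsymbol\Sigma(\mathbf I-\mathbf P)]\le(s-1)\lambda$ whenever $\lambda>0$ and $\sum_i\sigma_i/(\sigma_i+\lambda)\le s-1$. With decreasing $\sigma_i$ and $j\le s-2$, the choice $\lambda=\sum_{i>j}\sigma_i/(s-1-j)$ recovers the mean-square Frobenius bound for the randomized SVD in [16].

### 4.2 Proof of Theorem 2 and Eq. (5)

First let $\mathbf X\prec\mathbf I$, so that $\mathbf X=\boldsymbol\Sigma(\mathbf I+\boldsymbol\Sigma)^{-1}$. Let $\mathbf P$ project onto the span of the $r$ samples $\mathbf y_j$. Fix $\mathbf v$ with $\mathbf v^\top\mathbf X\mathbf v>0$, and put

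$$\omega=\mathbf v^\top\boldsymbol\Sigma\mathbf v,\qquad\mathbf w=\boldsymbol\Sigma\mathbf v/\omega,\qquad\boldsymbol\Sigma'=\boldsymbol\Sigma-\omega\mathbf w\mathbf w^\top .$$

Then $\mathbf v^\top\mathbf w=1$, $\boldsymbol\Sigma'\mathbf v=0$ and $0\preceq\boldsymbol\Sigma'\preceq\boldsymbol\Sigma$.

Write $\mathbf y_j=\xi_j\mathbf w+\mathbf y_j'$, where $\xi_j\sim N(0,\omega)$ and $\mathbf y'_j\sim N(0,\boldsymbol\Sigma')$ are all independent. Rotate the sample indices by an orthogonal matrix that depends only on $\boldsymbol\xi$ and maps it to $\|\boldsymbol\xi\|\mathbf e_1$. The span is then generated by

$$\|\boldsymbol\xi\|\mathbf w+\mathbf y_1',\quad\mathbf y_2',\ \dots,\ \mathbf y_r',$$

where the rotated $\mathbf y'_j$ are again independent $N(0,\boldsymbol\Sigma')$ vectors, independent of $\boldsymbol\xi$.

Let $\mathbf P'$ project onto the span of $\mathbf y_2',\dots,\mathbf y'_r$, and set

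$$\mathbf z=(\mathbf I-\mathbf P')\big(\mathbf w+\mathbf y'_1/\|\boldsymbol\xi\|\big).$$

This vector lies in the range of $\mathbf P$ and satisfies $\mathbf v^\top\mathbf z=1$. By Cauchy–Schwarz, $1/(\mathbf v^\top\mathbf P\mathbf v)\le\|\mathbf z\|^2$. Since $\mathbb E\|\boldsymbol\xi\|^{-2}=1/(\omega(r-2))$,

$$\mathbb E\|\mathbf z\|^2=\mathbf w^\top(\mathbf I-\mathbb E\mathbf P')\mathbf w+\frac{\mathrm{Tr}[\boldsymbol\Sigma'(\mathbf I-\mathbb E\mathbf P')]}{\omega(r-2)}.$$

We have $\mathrm{Tr}[\boldsymbol\Sigma'(\mathbf I+\boldsymbol\Sigma')^{-1}]\le\mathrm{Tr}\,\mathbf X\le r-2$. Lemma 1 with $s=r-1$ gives $\mathbf I-\mathbb E\mathbf P'\preceq(\mathbf I+\boldsymbol\Sigma')^{-1}$. Therefore

$$\mathbb E\|\mathbf z\|^2\le\beta+1/\omega,\qquad\beta=\mathbf w^\top(\mathbf I+\boldsymbol\Sigma')^{-1}\mathbf w .$$

On the other hand, the Sherman–Morrison formula and $\boldsymbol\Sigma'\mathbf v=0$ give

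$$\mathbf v^\top\mathbf X\mathbf v=\omega\,\mathbf v^\top(\mathbf I+\boldsymbol\Sigma'+\omega\mathbf w\mathbf w^\top)^{-1}\mathbf w=\frac\omega{1+\omega\beta}.$$

Hence $\mathbb E[1/(\mathbf v^\top\mathbf P\mathbf v)]\le1/(\mathbf v^\top\mathbf X\mathbf v)$.

Now consider a general $\mathbf X=\boldsymbol\Pi+\mathbf X_0$. If $\mathbf X_0=0$, then $\mathbf H\mathbf H^\top\succeq\mathbf X$ and Eq. (6) is immediate. Otherwise, $r'=r-\mathrm{rank}\,\boldsymbol\Pi$ satisfies $0<\mathrm{Tr}\,\mathbf X_0\le r'-2$. So $r'\ge3$, and the bound just proved applies to $\mathbf X_0$ with $r'$ samples.

These samples are orthogonal to the range of $\boldsymbol\Pi$. Writing $\mathbf K=\sum_l\mathbf v_l\mathbf v_l^\top$, we get

$$\langle\mathbf K,\mathbf H\mathbf H^\top\rangle\ge\langle\mathbf K,\boldsymbol\Pi\rangle+\sum_l\mathbf v_l^\top\mathbf P\mathbf v_l ,$$

and Eq. (8) gives Eq. (6). Summing over the kernels yields $\mathbb E[1/\Psi(\mathbf H\mathbf H^\top)]\le1/\Psi(\mathbf X)$. Jensen's inequality completes the proof of Theorem 2.

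For Eq. (5), the bound $A_k\le V_k$ follows from Eq. (4). Let $\mathbf X$ be optimal in Eq. (4). Rounding $\mathbf X$ with $r=k+2$ gives $A_{k+2}\ge V_k$. Rounding $(1-2/k)\mathbf X$ with $r=k$ gives $A_k\ge(1-2/k)V_k$. ∎

### 4.3 Proof of the Guarantee in Theorem 3

The inequality $V_{r-4}\ge(1-4/r)V_r$ follows by scaling in Eq. (4). The other inequality is immediate if $r=n$, so let $r<n$. Put

$$\mathbf P=\mathbf H\mathbf H^\top,\qquad a_p=\langle\mathbf K_p,\mathbf P\rangle,\qquad F=\sum_p1/a_p,\qquad\mathbf G=\sum_p\mathbf K_p/a_p^2 .$$

Then $\langle\mathbf G,\mathbf P\rangle=F=1/\Psi(\mathbf P)$.

Rotate a unit vector $\mathbf h$ in the range of $\mathbf P$ through an angle $t$ towards a unit vector $\mathbf z$ in its kernel. The alignment $a_p$ becomes

$$a_p+2t\,\mathbf h^\top\mathbf K_p\mathbf z+t^2(\mathbf z^\top\mathbf K_p\mathbf z-\mathbf h^\top\mathbf K_p\mathbf h)+\mathcal O(t^3).$$

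The first- and second-order conditions for $F$ are therefore

$$\mathbf h^\top\mathbf G\mathbf z=0,\qquad\mathbf z^\top\mathbf G\mathbf z-\mathbf h^\top\mathbf G\mathbf h\le4\sum_p\frac{(\mathbf h^\top\mathbf K_p\mathbf z)^2}{a_p^3}. \tag{11}$$

In particular, $\mathbf G$ commutes with $\mathbf P$. Let $\mathbf h_1,\dots,\mathbf h_r$ be an orthonormal eigenbasis of $\mathbf G$ on the range of $\mathbf P$, with eigenvalues $\nu_i$. Let $\lambda\ge0$ be the largest eigenvalue of $\mathbf G$ on the kernel of $\mathbf P$, with unit eigenvector $\mathbf z$.

Cauchy–Schwarz gives $\sum_i(\mathbf h_i^\top\mathbf K_p\mathbf z)^2\le a_p\,\mathbf z^\top\mathbf K_p\mathbf z$. Summing Eq. (11) over the indices with $\nu_i<\lambda$ then yields $\sum_i(\lambda-\nu_i)_+\le4\lambda$. For every $\mathbf X\in\mathcal F_{r-4}$,

$$\langle\mathbf G,\mathbf X\rangle\le(r-4)\lambda+\sum_i(\nu_i-\lambda)_+=F-4\lambda+\sum_i(\lambda-\nu_i)_+\le F .$$

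The weights $\gamma_p=1/(Fa_p)$ lie in $\Delta$ and satisfy $\mathbf K_\gamma=\mathbf G/F^2$. Hence $\Psi(\mathbf X)\le1/F=\Psi(\mathbf P)$, and Eq. (4) finishes the proof. ∎

### 4.4 Proof of Theorem 4

*The relaxation.* Let $S_j(\cdot)$ denote the sum of the $j$ largest eigenvalues, and put

$$g_p(\mathbf Y)=\sum_jc_{pj}S_j(\mathbf Y_{u_pu_p})=\sum_j\lambda_{p,j}\,\lambda_j(\mathbf Y_{u_pu_p}).$$

Both $f_p$ and $g_p$ are positively homogeneous and monotone in the PSD order. For $\mathbf Y\succeq0$,

$$\langle\mathbf K_p(\mathbf W_p),\mathbf Y\rangle=f_p(\mathbf Y)+2\,\mathrm{Tr}(\mathbf W_p^\top\mathbf K_p^{(oo)}\mathbf Y_{o_pu_p})+\langle\mathbf W_p^\top\mathbf K_p^{(oo)}\mathbf W_p,\mathbf Y_{u_pu_p}\rangle .$$

By von Neumann's trace inequality, the last term is at most $g_p(\mathbf Y)$, with equality for the choice in step 6. The whole expression stays nonnegative when $\mathbf W_p$ is negated. So the middle term is at most the sum of the other two.

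On $\mathcal F_k$ we also have $g_p\le\varphi_p$. Together with Eq. (4), these facts give

$$U_k\le2R,\qquad\Psi_{\mathbf W}(\mathbf Y)\ge\Lambda\big((f_p(\mathbf Y)+g_p(\mathbf Y))_p\big), \tag{12}$$

where the second inequality concerns the output of Algorithm 2.

*The deterministic branch.* Since $\|\mathbf d\|^2\le k$, the matrix in step 3 satisfies $\mathbf Y\preceq\mathbf I$ and $\mathrm{Tr}\,\mathbf Y\le2k/(k+1)\le k$. Moreover, $f_p(\mathbf Y)\ge f_p(\mathbf X)/(k+1)$. The rank-one term gives $S_j(\mathbf Y_{u_pu_p})\ge\mathrm{Tr}\,\mathbf X_{u_pu_p}/(k+1)$ for every $j\ge1$, so $g_p(\mathbf Y)\ge\varphi_p(\mathbf X)/(k+1)$. By Eq. (12),

$$\Psi_{\mathbf W}(\mathbf Y)\ge\frac R{k+1}\ge\frac{U_k}{2k+2}.$$

*The randomized branch.* Since $0\preceq\mathbf D\preceq\mathbf I$, step 4 gives $\mathbf Y\in\mathcal F_k$. The density of $T_i$ is at most $x_i$, and $\sum_ix_i\le2k$. Hence

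$$\mathbb E\,\mathrm{Tr}\,\mathbf D\le2k\int_0^\infty\frac{dt}{(1+t)(1+\tau_0t)}\le2kL .$$

Here the integral equals $\ln(1/\tau_0)/(1-\tau_0)$ if $\tau_0<1$, and equals $1$ if $\tau_0=1$. Thus $\rho=2+\mathrm{Tr}\,\mathbf D/k$ satisfies $\mathbb E\rho\le4L$.

Fix a nonempty $u=u_p$ and let $\tau=\sum_{i\in u}x_i$. Then $\max\{\tau_0,\mathrm{Tr}\,\mathbf X_{uu}\}\le\tau\le|u|$. For $1\le j\le\lceil\tau/2\rceil$, let $T$ be the $j$-th smallest of the variables $T_i$, $i\in u$.

Each rate is at most one, so the total remaining rate exceeds $\tau/2$ until the $j$-th arrival. By memorylessness, $T$ is stochastically dominated by a sum of $j$ independent exponential variables of rate $\tau/2$. With $\vartheta=j/\tau$, this gives

$$\mathbb ET\le2\vartheta,\qquad\mathbb ET^2\le8\vartheta^2 .$$

Also $\tau_0\vartheta\le1$, because $j\le\tau$ when $\tau\ge1$ and $j=1$ when $\tau<1$. Therefore

$$\mathbb E\,\frac1{S_j(\mathbf D_{uu})}\le\frac{\mathbb E[(1+T)(1+\tau_0T)]}j\le\frac{3+10\vartheta}j=\frac3j+\frac{10}\tau .$$

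For larger $j$, use $S_j\ge S_{\lceil\tau/2\rceil}$. In both cases,

$$\mathbb E\,\frac1{S_j(\mathbf D_{uu})}\le\frac{16}{\min\{j,\tau\}}.$$

Let $\Phi=\sum_p1/(f_p(\mathbf X)+g_p(\mathbf D))$. Applying Eq. (8) to each view gives $\mathbb E\Phi\le16/R$. By Eq. (12) and monotonicity, $\Psi_{\mathbf W}(\mathbf Y)\ge1/(\rho\Phi)$. The function $1/(xy)$ is jointly convex on the positive quadrant, so

$$\mathbb E\,\Psi_{\mathbf W}(\mathbf Y)\ge\frac1{\mathbb E\rho\;\mathbb E\Phi}\ge\frac R{64L}\ge\frac{U_k}{128L}.$$

In either branch, $V_k(\mathbf W)\ge\Psi_{\mathbf W}(\mathbf Y)$ by Eq. (4). The statements about $\mathbf H$ follow from Theorem 2 after conditioning on $\mathbf W$ and $\mathbf Y$. ∎

## 5 Sharpness Analysis

### 5.1 Lower Bounds in Theorem 1

Fix $n\ge3$ and draw $N$ independent uniformly random orthonormal bases of $\mathbb R^n$. Use their $m=Nn$ vectors as the kernels $\mathbf K_p=\mathbf v_p\mathbf v_p^\top$. Taking $\mathbf X=(k/n)\mathbf I$ gives $mV_k\ge k/n$.

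For a fixed projection $\mathbf P$ of rank $r<n$, each $\mathbf v_p^\top\mathbf P\mathbf v_p$ has the law of $B\sim\mathrm{Beta}(r/2,(n-r)/2)$. Fix $\eta>0$. The functions

$$\mathbf P\mapsto\frac1m\sum_p\frac1{\eta+\mathbf v_p^\top\mathbf P\mathbf v_p}$$

are uniformly Lipschitz on a compact set. By the law of large numbers, they almost surely converge uniformly to $\mathbb E[1/(\eta+B)]$ as $N\to\infty$.

As $\eta\downarrow0$, this limit increases to $(n-2)/(r-2)$ if $r\ge3$, and to infinity if $r\le2$. Hence, almost surely,

$$\limsup_{N\to\infty}\,mA_r\le\frac{(r-2)_+}{n-2}.$$

For $r=k+1$ and $n>2k$, the right side is below $k/n$. So $A_{k+1}<V_k$ for large $N$. Taking $r=k$ and letting $n\to\infty$ gives the stated suprema of $V_k/A_k$. ∎

### 5.2 Lower Bound in Theorem 3

Let $r=k+3$ and $b^2=1+1/k$. Let $\mathbf e_1,\dots,\mathbf e_r,\mathbf e'_1,\dots,\mathbf e'_k$ be an orthonormal basis of $\mathbb R^{r+k}$. Use the $m=2rk$ kernels $\mathbf v\mathbf v^\top$ with $\mathbf v=\mathbf e_i\pm b\,\mathbf e'_j$.

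The projection $\mathbf P$ onto the span of the $\mathbf e_i$ has $\Psi(\mathbf P)=1/m$. The projection $\mathbf I-\mathbf P$ has rank $k$ and shows that $V_k\ge b^2/m>1/m$.

Every nearby projection of rank $r$ is the projection $\mathbf P_{\mathbf Z}$ onto the graph of a small matrix $\mathbf Z\in\mathbb R^{k\times r}$. It satisfies

$$\mathbf v^\top\mathbf P_{\mathbf Z}\mathbf v=1\pm2bZ_{ji}+b^2\sum_lZ_{jl}^2-\sum_lZ_{li}^2+\mathcal O(\|\mathbf Z\|_F^3).$$

Averaging the reciprocals over all kernels gives

$$\frac1{m\Psi(\mathbf P_{\mathbf Z})}=1+\frac{k-(r-4)b^2}{rk}\|\mathbf Z\|_F^2+\mathcal O(\|\mathbf Z\|_F^3).$$

Since $k-(r-4)b^2=1/k>0$, the projection $\mathbf P$ is a strict local maximum. ∎

### 5.3 Proof of Theorem 5

We use Feige's theorem on maximum coverage [17]. For every $\varepsilon>0$, it is NP-hard to distinguish between the following cases for a family of $N$ subsets of an $m$-element set:

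1. Some $k$ sets cover every element.
2. Any $k$ sets cover at most a fraction $c=1-1/e+\varepsilon$ of the elements.

By duplicating all elements equally often, we may assume $m\ge\max\{N,k/\varepsilon^2\}$.

Create one sample for each set. For each element $p$, create one view and one further sample $i_p$. View $p$ misses exactly the samples of the sets containing $p$, so $|u_p|\le N\le|o_p|$. Its observed kernel is $\mathbf e_{i_p}\mathbf e_{i_p}^\top$.

Every completion in Eq. (2) has the form $(\mathbf e_{i_p}+\mathbf w_p)(\mathbf e_{i_p}+\mathbf w_p)^\top$, where $\mathbf w_p$ is supported on $u_p$ and $\|\mathbf w_p\|\le1$. Every coordinate vector on $u_p$ is a possible $\mathbf w_p$.

In case 1, let $\mathbf X$ project onto the coordinates of the cover. Let $\mathbf w_p$ be the coordinate vector of a set in the cover that contains $p$. All alignments equal one, so $mU_k\ge1$.

In case 2, fix $\mathbf H\in\mathrm{St}_k$. Choose a set $J$ of $k$ samples with probability $\det(\mathbf H_J)^2$, where $\mathbf H_J$ consists of the rows in $J$. By the Cauchy–Binet formula, this is a probability distribution, and

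$$\Pr(J\cap u_p=\emptyset)=\det(\mathbf I-\mathbf H_{u_p}^\top\mathbf H_{u_p})\le1-\|\mathbf H_{u_p}\|_{\mathrm{op}}^2 .$$

Every $J$ meets at most $cm$ of the sets $u_p$. Hence

$$\sum_p\|\mathbf H^\top\mathbf w_p\|^2\le\sum_p\|\mathbf H_{u_p}\|_{\mathrm{op}}^2\le cm .$$

Also $\sum_p\|\mathbf H^\top\mathbf e_{i_p}\|^2\le k\le\varepsilon^2m$. Uniform weights and the triangle inequality now give

$$mU_k\le\max_{\mathbf W,\mathbf H}\frac1m\sum_p\|\mathbf H^\top(\mathbf e_{i_p}+\mathbf w_p)\|^2\le(\sqrt c+\varepsilon)^2 .$$

The right side tends to $1-1/e$ as $\varepsilon\to0$. ∎

## 6 Conclusion

For PSD kernels with squared simplex weights, exchanging the minimization and maximization in MKA costs at most two columns, or a factor $k/(k-2)$ when $k\ge3$. Both bounds are sharp and independent of the number of kernels. Combined with a concave relaxation, the rounding gives a global approximation for the tri-level problem with orthogonal imputation.

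We have not determined the best approximation factor for that problem between $e/(e-1)$ and $\alpha$. In particular, we do not know whether an absolute constant is possible for all missing ratios. Our guarantees also concern the relaxed partition matrix, and the loss in the final conversion to cluster labels remains to be studied.
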